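# The Query Complexity of Riemannian Transport on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian GD, SGD and SVRG on Wasserstein space move a measure by pushing it forward through maps. Their rates are usually stated as if a Riemannian gradient had unit cost, although it contains the unknown score of the current measure. In this paper, we determine what invertible transport costs in gradient queries. Let the target on $\mathbb R^d$ have a potential that is an average of $N$ well-conditioned strongly convex functions, with gradient variance $\sigma^2$. We prove that evaluating an injective map that pushes a Gaussian to within KL divergence $\epsilon$ of the target takes
$$\widetilde\Theta\big(d/\epsilon+\min\{N,\sigma^2/\epsilon\}\big)$$
queries, for all small $\epsilon\ge 2^{-d/2}$. The lower bound holds for every measurable injection, so no invertible implementation of these methods converges linearly, even with exact gradients. The upper bound is attained by a composition of exponential maps and needs no third derivatives. Its main ingredient is a regularization-by-noise estimate, with no loss in the dimension, for the Jacobian of stochastic gradient Langevin dynamics.

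## 1 Introduction

Sampling from $\mu\propto e^{-V}$ amounts to minimizing $D_{KL}(\cdot\,\|\,\mu)$ on Wasserstein space, and the geometry of this space suggests importing methods from Riemannian optimization. Yi and Wang [1] do so for stochastic gradient descent (SGD) and the stochastic variance reduced gradient method (SVRG). Under a log-Sobolev inequality, they report the Euclidean complexities for the associated flows: order $1/\epsilon$ for SGD, and order $\log(1/\epsilon)$ for gradient descent (GD) and SVRG.

These complexities count Riemannian gradients $\nabla\log(d\pi/d\mu_\xi)$, which involve the score of the current measure $\pi$. As noted in [1], this score is hard to obtain, and in practice one replaces it by Langevin noise. That replacement gives up the transport map. An invertible map is more useful than a sample: it provides the density of its output, and hence importance weights and free energies. This is the purpose of measure transport and normalizing flows [2, 3]. We therefore ask: **how many gradients of the potential does it take to reach $\mu$ by an invertible map?**

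We answer this question, up to logarithmic factors, for well-conditioned strongly log-concave finite sums. The complexity of reaching KL divergence $\epsilon$ is
$$\widetilde\Theta\Big(\frac d\epsilon+\min\Big\{N,\frac{\sigma^2}{\epsilon}\Big\}\Big).\tag{1}$$
The second term is the familiar cost of minimizing $V$ by SGD or SVRG. The first term is the price of transport.

This price is paid even when $N=1$, whereas randomized samplers need only $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ queries [4]. Thus replacing the score by noise improves the dependence on the accuracy exponentially. On the other hand, the price is not multiplied by $N$ or by $\sigma^2$. When $N\le d/\epsilon$ or $\sigma^2\le d$, a component gradient is as useful for transport as a full gradient.

For the lower bound (Theorem 1), we show that the queries of an injective sampler determine the density at its output, with no smoothness assumption on the map. For the upper bound (Theorem 2), we follow a heat flow path by stochastic exponential map steps. The error is governed by the variance of the *Jacobian* of the velocity estimator. This Jacobian contains $\nabla^2V$, for which we have no modulus of continuity, and the main work is to show that a multilevel estimator controls it nevertheless.

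## 2 Related Work

**Riemannian Optimization.** Riemannian SGD and SVRG were introduced in [5, 6], and [1] studies their flows on Wasserstein space. Xu and Li [7] show that the explicit gradient step for the KL divergence loses regularity and can fail. Their examples concern one scheme, while our lower bound covers every injective one. Deterministic implementations that estimate the score along the flow appear in [8, 9].

**Stochastic Sampling.** High-accuracy sampling of finite sums takes $\widetilde O(N+\kappa\sqrt{Nd})$ queries at condition number $\kappa$ [4, 10]. For $N=1$, $\kappa=2$ and total variation error $1/10$, even $d^{o(1)}$ queries suffice [11]. Normalizing constants are harder. Ge, Lee and Lu [12] prove that relative error $\delta$ requires $d^{1-o(1)}/\delta^{2-o(1)}$ queries, and give a multilevel algorithm using $\widetilde O(d^{4/3}/\delta^2)$. Our first hard family adapts their product of bump functions, using orthants as cells so that only logarithms are lost. That a smooth invertible map yields a free energy estimate is classical [13].

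**Computing Transport Maps.** We follow the heat flow map of Kim and Milman [14]. Monte Carlo estimates of such velocities are used in [15, 16], with guarantees in Wasserstein distance or for a randomized sampler. Analyses of the probability flow ODE start from a supplied score, and either add Langevin noise [17] or assume that its Jacobian is accurate [18]. We know of no earlier work that determines the query complexity of invertible transport. Our estimator combines the SVRG control variate [19] with randomized multilevel Monte Carlo [20, 21, 22]. Its analysis is inspired by Davie's regularization by noise [23], and uses Bismut's integration by parts [24] and a mixingale decomposition [25].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_{op}$ for the operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive universal constants, and $A\lesssim B$ means $A\le C\kappa^CB$. Measures and their densities share a symbol. The exponential map is $\mathrm{Exp}_\pi[v]=(\mathrm{id}+v)_\#\pi$, and $\pi_0=\mathcal N(0,I)$.

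**Assumption 1.** The target is $\mu\propto e^{-V}$ with $V=\frac1N\sum_{\xi=1}^NV_\xi$. Each $V_\xi$ is $C^2$ with $I\preceq\nabla^2V_\xi\preceq\kappa I$, where $\kappa\ge2$. Moreover,
$$|\nabla V(0)|^2\le d,\qquad \frac1N\sum_\xi|\nabla V_\xi(0)-\nabla V(0)|^2\le\sigma^2 .$$

A query is a pair $(\xi,z)$, and its answer is $\nabla V_\xi(z)$.

**Definition 1.** A *$Q$-query transport sampler* is a Borel measurable algorithm that receives a point $x\in\mathbb R^d$ and a random seed $\omega$, whose law depends on neither $x$ nor the instance. It makes at most $Q$ adaptive queries and returns $T_\omega(x)\in\mathbb R^d$. For every seed and every instance satisfying Assumption 1, the map $T_\omega$ must be injective. The output measure is $\pi_\omega=(T_\omega)_\#\pi_0$, and the error is $\mathbb E_\omega D_{KL}(\pi_\omega\|\mu)$.

Any implementation of Riemannian GD, SGD or SVRG with invertible steps is a transport sampler, however it estimates the score. Mini-batches, auxiliary particles and training randomness belong to the seed, and all their queries are counted.

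**Remark 1.** As usual in stochastic optimization, the error is the expected objective value at the random iterate. It matters that the seed is fixed before the divergence is taken. Langevin dynamics with frozen noise is also injective, but it approaches $\mu$ only after averaging over that noise.

We use the following standard facts [26]. If $\nu\propto e^{-U}$ with $\nabla^2U\succeq I$, then for every $\pi$, every $1$-Lipschitz $f$ and every real $t$,
$$\mathsf W_2^2(\pi,\nu)\le2D_{KL}(\pi\|\nu)\le\mathbb E_\pi\Big|\nabla\log\frac{d\pi}{d\nu}\Big|^2,\qquad \log\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le \frac{t^2}2.\tag{2}$$

## 4 Lower Bound for Riemannian Transport

### 4.1 Constructing Indistinguishable Targets

Consider instances $\mu_\theta$ indexed by a finite vector $\theta$ of signs. Suppose that each query *reads* a set of signs that depends measurably on the query alone, and that its answer is determined by the query and those signs. The next proposition says that an accurate transport sampler must read enough signs to know the normalized target density at its output.

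**Proposition 1.** *Let $\theta$ be uniform, $x\sim\pi_0$, and $y=T_\omega(x)$ be the output of a transport sampler on instance $\theta$. Let $\theta'$ be $\theta$ with all unread signs flipped, and let $\mathcal G$ be the event that instance $\theta$ satisfies Assumption 1. Then*
$$\mathbb E\big[\mathrm{TV}(\pi_\omega,\mu_\theta)\mathbf 1_{\mathcal G}\big]\ge\frac18\,\mathbb E\min\Big\{1,\Big|\log\frac{\mu_\theta(y)}{\mu_{\theta'}(y)}\Big|\Big\}-\frac14\mathbb P(\mathcal G^c).$$

The proof never computes a Jacobian. Doing so by finite differences would multiply the number of queries by $d$, and erase the dimension from the bound below.

### 4.2 Complexity of Riemannian Transport

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $2^{-d/2}\le\epsilon\le c$. If a $Q$-query transport sampler has $\mathbb E_\omega\mathrm{TV}(\pi_\omega,\mu)\le\sqrt\epsilon$ on every instance satisfying Assumption 1, then*
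$$Q\ge c\left(\frac{d}{\epsilon\log^7(d/\epsilon)}+\min\Big\{N,\frac{\sigma^2}\epsilon\Big\}\right).$$
*This holds for any fixed initial measure $\pi_0$, and even if a query reveals the value and all derivatives of $V_\xi$.*

Both results are proved in Appendix A. By Pinsker's inequality and (2), the same bound holds for reaching KL divergence $\epsilon$, or squared Riemannian gradient norm $\epsilon$. In particular, a count of $O(\log(1/\epsilon))$ Riemannian gradients cannot be turned into a comparable count of queries by any invertible implementation.

**Example 1.** Let every component be a Gaussian with identity covariance, as in the running example of [1]. If $\hat g$ estimates $\nabla V(0)$, the translation $x\mapsto x-\hat g$ has KL error $|\hat g-\nabla V(0)|^2/2$. So only the second term of (1) is visible in this example.

## 5 Multilevel SVRG Transport

### 5.1 Constructing Multilevel SVRG Transport

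**The snapshot.** Let $n_0=\lfloor4\sigma^2/\epsilon\rfloor+1$. If $N\le n_0$, compute $\hat g=\nabla V(0)$. Otherwise, average $\nabla V_\xi(0)$ over $n_0$ independent uniform indices, and let $\hat g$ be the projection of this average onto the ball of radius $\sqrt d$. In both cases $|\hat g|\le\sqrt d$ and $\mathbb E|\hat g-\nabla V(0)|^2\le\epsilon/4$. Define
$$W_\xi(x)=V_\xi(x)-\tfrac12|x|^2+\langle\hat g-\nabla V_\xi(0),x\rangle,\qquad W=\frac1N\sum_\xi W_\xi,\qquad\hat\mu\propto e^{-|x|^2/2-W}.$$
Then $0\preceq\nabla^2W_\xi\preceq(\kappa-1)I$ and $\nabla W_\xi(0)=\hat g$. One value of $\nabla W_\xi$ costs two queries. We condition on $\hat g$ until the last step of the proof of Theorem 2.

**The path.** For $a\in[0,1]$, put $b=\sqrt{1-a^2}$ and
$$U_a(y)=\tfrac12|y|^2-\log\mathbb E_{z\sim\pi_0}e^{-W(ay+bz)},\qquad\mu_a\propto e^{-U_a}.$$
This path joins $\mu_0=\pi_0$ to $\mu_1=\hat\mu$. Its velocity is
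$$v_a(y)=-\mathbb E_{z\sim\nu_{a,y}}\nabla W(ay+bz),\qquad\nu_{a,y}(z)\propto e^{-|z|^2/2-W(ay+bz)}.$$
Write $s=s(y)=\sqrt d+|y|$ and $\mathcal S_au=\langle\nabla U_a,u\rangle-\nabla\cdot u$.

**Lemma 1.** *The normalizing constant of $e^{-U_a}$ does not depend on $a$. Moreover:*

1. *$I\preceq\nabla^2U_a\preceq\kappa I$, $\|\nabla v_a\|_{op}\le\kappa$, and $\partial_aU_a=-\mathcal S_av_a$ for $0<a<1$.*
2. *$\mathbb E_{\mu_a}|y|^2\le4d$, and $\mathbb E_\pi s^2\le C(d+D_{KL}(\pi\|\mu_a))$ for every $\pi$.*
3. *$|v_a|+|\nabla U_a|\lesssim s$ and $|\nabla U_a-\nabla U_{a'}|\lesssim(|a-a'|+|b-b'|)s$.*

**The inner chain.** Fix $a\in(0,1)$. Let $(G_t)_{t\le0}$ be the stationary Ornstein–Uhlenbeck process $dG=-G\,dt+\sqrt2\,dB$. For a level $l\ge l_0:=\lceil\log_2(2\kappa)\rceil$, set
$$h=2^{-l},\qquad\varrho=e^{-h},\qquad\lambda=1-\varrho.$$
An integer subscript $j$ refers to time $jh$. Let $f_j=\nabla W_{\xi_j}$, where the $\xi_j$ are independent uniform indices. Start from $Z=0$ at time $-2l$, and iterate
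$$X_j=ay+bG_j-b^2Z_j,\qquad Z_{j+1}=\varrho Z_j+\lambda f_j(X_j).\tag{3}$$
Thus $X$ is an SVRG Langevin chain and $Z$ is a running average of its gradients. Denote the value of $Z$ at time $0$ by $Z^l(y)$. The same randomness is used for all $y$, so $Z^l$ is a random $C^1$ vector field.

For $l>l_0$, let $\bar Z^l$ be the output of the level $l-1$ chain driven by the same $G$ and by the indices $\xi_j$ with $j$ even. It has the law of $Z^{l-1}$. The following is our key estimate.

**Proposition 2.** *For all $y$ and all $l>l_0$,*
$$\|Z^l(y)-\bar Z^l(y)\|+\|\nabla Z^l(y)-\nabla\bar Z^l(y)\|\lesssim l^3\,2^{-l/2}s(y).$$

The two chains are at distance about $\sqrt{hd}$, and their Hessians may differ by order one at every step. The bound on the Jacobians comes from cancellation over time.

Now fix a top level $L>l_0$. Draw $\Lambda$ with $\mathbb P(\Lambda=l)=2^{-l}$ for $l_0<l\le L$, and $\Lambda=0$ otherwise. Define
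$$\hat v_a=-Z^{l_0}-\sum_{l_0<l\le L}\mathbf 1_{\{\Lambda=l\}}2^l(Z^l-\bar Z^l).\tag{4}$$

**Proposition 3.** *The field $\hat v_a$ is $C^1$, with $\|\nabla\hat v_a\|_{op}\le3\kappa2^L$ everywhere. Its bias $e_a=\mathbb E\hat v_a-v_a$ is $C^1$, and*
$$\|\hat v_a\|^2+\|\nabla\hat v_a\|^2\lesssim L^7s^2,\qquad|e_a|+|\nabla e_a|\lesssim L^32^{-L/2}s.$$
*The number of queries used to evaluate it at a point depends only on $\Lambda$, and has mean $\lesssim L^2$.*

> **Algorithm 1: Multilevel SVRG Transport**
>
> **Input:** point $y_0=x$, top level $L$, steps $K=\lceil6\kappa2^L\rceil$, learning rate $\eta=1/K$.
>
> 1. Compute the snapshot $\hat g$.
> 2. For $k=0,\dots,K-1$, draw $a$ uniformly from $(k\eta,(k+1)\eta)$, draw a fresh copy $\hat v^k$ of (4), and set $y_{k+1}=y_k+\eta\hat v^k(y_k)$.
>
> **Return:** $T_\omega(x)=y_K$, where $\omega$ collects all random draws.

On Wasserstein space, the update reads $\pi_{k+1}=\mathrm{Exp}_{\pi_k}[\eta\hat v^k]$. Since $\|\eta\nabla\hat v^k\|_{op}\le1/2$, each step is a $C^1$ diffeomorphism.

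### 5.2 Convergence of Multilevel SVRG Transport

To obtain a worst-case budget, we redraw the seed until the total cost of step 2 is at most twice its mean. This cost depends only on the levels drawn, so redrawing uses no queries.

**Theorem 2.** *Let Assumption 1 hold and $0<\epsilon\le1$. With a suitable $L$, Algorithm 1 is a transport sampler such that every $T_\omega$ is a $C^1$ diffeomorphism of $\mathbb R^d$, $\mathbb E_\omega D_{KL}(\pi_\omega\|\mu)\le\epsilon$, and*
$$Q\le C\kappa^C\,\frac d\epsilon\log^9\frac{2d}\epsilon+\min\Big\{N,\frac{4\sigma^2}\epsilon\Big\}.$$

The proofs for this section are in Appendix B. Theorems 1 and 2 together give (1) for bounded $\kappa$.

**Remark 2.** The proof also covers $V=\mathbb E_\xi V_\xi$ for an arbitrary law of $\xi$, with $N=\infty$ in the bound. Each sampled $\xi$ is then queried at no more than three points.

## 6 Conclusion

For well-conditioned targets, invertible transport costs as much as Euclidean stochastic optimization plus an additive $\widetilde\Theta(d/\epsilon)$. Variance reduction can remove the cost of gradient noise, but no transport sampler can remove this additive term. Our dependence on $\kappa$ is polynomial and has not been optimized. Its optimal order, and the exact logarithmic factors, are not determined here.

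## A Proofs in Section 4

### A.1 Proof of Proposition 1

It suffices to treat a fixed seed. The *transcript* $\tau$ of a run lists the signs read by each query, with their values. There are finitely many transcripts.

For $\theta$ consistent with $\tau$, let $A_\tau$ be the set of inputs $x$ that produce $\tau$. By induction over the queries, neither $A_\tau$ nor the restriction of $T$ to $A_\tau$ depends on which consistent $\theta$ is used. Hence the measure $\nu_\tau=T_\#(\pi_0|_{A_\tau})$ depends only on $\tau$. Let $q_\tau$ be the density, with respect to $\nu_\tau$, of the part of Lebesgue measure that is absolutely continuous with respect to $\nu_\tau$. For a run with transcript $\tau$ and output $y$, put
$$r=\mu_\theta(y)\,q_\tau(y).$$

Fix $\theta$ in $\mathcal G$. Then $\pi_\omega=\sum_\tau\nu_\tau$, summed over the transcripts consistent with $\theta$. By injectivity, the sets $T(A_\tau)$ are disjoint, and they are Borel by the Lusin–Souslin theorem. Therefore
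$$\mathbb E_xr\le\sum_\tau\mu_\theta(T(A_\tau))\le1,\qquad 1-\mathrm{TV}(\pi_\omega,\mu_\theta)\le\sum_\tau(\nu_\tau\wedge\mu_\theta)(\mathbb R^d)=\mathbb E_x\min\{1,r\}.$$
The first inequality gives $\mathbb E_x(r-1)_+\le\mathbb E_x(1-r)_+$. Combined with the second,
$$\mathrm{TV}(\pi_\omega,\mu_\theta)\ge\tfrac12\mathbb E_x|1-r|\ge\tfrac14\mathbb E_x\min\{1,|\log r|\}.\tag{5}$$

For fixed $x$, the map $\theta\mapsto\theta'$ is an involution that preserves $\tau$ and $y$. So, for uniform $\theta$, the variable $r'=\mu_{\theta'}(y)q_\tau(y)$ has the same law as $r$. Moreover,
$$\min\Big\{1,\Big|\log\frac{\mu_\theta(y)}{\mu_{\theta'}(y)}\Big|\Big\}\le\min\{1,|\log r|\}+\min\{1,|\log r'|\},$$
including when $q_\tau(y)=0$. Averaging (5) over $\theta$ in $\mathcal G$ proves the claim. ∎

### A.2 Proof of Theorem 1

Given $(x,\omega,\tau)$, the unread signs are independent and uniform. We also use the following consequence of the Paley–Zygmund inequality:
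$$\mathbb EX^4\le C(\mathbb EX^2)^2\quad\Longrightarrow\quad\mathbb E\min\{1,|X|\}\ge c\min\{1,\|X\|\}.\tag{6}$$
It suffices to prove the two terms separately.

**The first term.** We may assume $Q\le d/\epsilon$. Let $p=\lceil\log_2(2Q+2)\rceil$. Then $p\le C\log(d/\epsilon)$. Also $p\le d$, because $2^{-d/2}\le\epsilon\le c$ forces $d$ to be large. Take $M=\lfloor d/p\rfloor$ disjoint blocks $x^1,\dots,x^M\in\mathbb R^p$ of coordinates.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ outside $[-\frac12,\frac12]$. Put $\varphi(z)=\prod_{m\le p}\chi(pz_m)$. Use one sign for each block and each orthant of $\mathbb R^p$, and let all $N$ components equal
$$V_\theta(x)=\tfrac34|x|^2-\sum_{i=1}^M\log\big(1+\alpha\,\theta_{i,\mathrm{sgn}(x^i)}\,\varphi(x^i)\big),\qquad\alpha=c_0p^{-3}.$$
This function is smooth, since $\varphi$ vanishes near the coordinate hyperplanes. We have $|\nabla\varphi|^2+\|\nabla^2\varphi\|_{op}\le Cp^3$. So, for a small universal $c_0\le1/2$, the block diagonal Hessian lies between $I$ and $2I$. Also $\nabla V_\theta(0)=0$, and Assumption 1 holds for every $\theta$.

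A query reads one sign per block, and these signs determine $V_\theta$ near the query point. Append one more query at the output $y$, so that $V_\theta(y)=V_{\theta'}(y)$. At least $2^{p-1}$ signs of each block remain unread.

Let $\bar\varphi$ be the mean of $\varphi$ under $\mathcal N(0,\frac23I)$. A union bound gives $\bar\varphi\ge1/2$. By symmetry, the normalizing constant of $e^{-V_\theta}$ is proportional to $\prod_i(1+\alpha\bar\varphi(t_i+u_i))$. Here $t_i$ and $u_i$ are $2^{-p}$ times the sums of the read and the unread signs of block $i$. Hence
$$\log\frac{\mu_{\theta'}(y)}{\mu_\theta(y)}=\sum_{i=1}^MY_i,\qquad Y_i=\log\frac{1+\alpha\bar\varphi(t_i+u_i)}{1+\alpha\bar\varphi(t_i-u_i)}.$$

Given $(x,\omega,\tau)$, the $Y_i$ are independent and symmetric, with $\frac23\alpha|u_i|\le|Y_i|\le4\alpha|u_i|$. Furthermore, $\mathbb Eu_i^2\ge2^{-p-1}$ and $\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2$. So (6) applies to $\sum_iY_i$, and Proposition 1 yields
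$$\sqrt\epsilon\ge c\min\Big\{1,\sqrt{d/(p^72^p)}\Big\}.$$
Since $\epsilon$ is small and $2^p\le4(Q+1)$, we obtain $Q\ge cd/(\epsilon\log^7(d/\epsilon))$.

**The second term.** Let $A$ be a large universal constant, and take $\epsilon$ small enough that $A\epsilon$ is small. Put $n=\min\{N,\lfloor\sigma^2/(A\epsilon)\rfloor\}$. If $n\le1$, the second term is dominated by the first. Otherwise, we show that $Q>n/2$.

Form $n$ groups of $\lfloor N/n\rfloor$ components. In group $i$, set
$$V_\xi(x)=\tfrac12|x|^2-\sqrt{A\epsilon n}\;\theta_ix_1,$$
and let the remaining components equal $\frac12|x|^2$. The gradient variance is at most $A\epsilon n\le\sigma^2$. The target is Gaussian with covariance $I$ and mean $(m,0,\dots,0)$, where $\mathbb Em^2\le A\epsilon$. Hence $\mathbb P(\mathcal G^c)\le\mathbb P(|m|>1)\le A\epsilon$.

Suppose $Q\le n/2$, and split $m=m_0+m_1$ into its read and unread parts. Given $(x,\omega,\tau)$, the variable $m_1$ is a Rademacher sum with variance between $A\epsilon/8$ and $A\epsilon$. Also,
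$$\log\frac{\mu_\theta(y)}{\mu_{\theta'}(y)}=2m_1(y_1-m_0).$$
A standard normal $z$ has $\mathbb E\min\{1,|z|\}>0.6$. The accuracy of the sampler thus gives
$$\mathbb E\min\{1,|y_1-m_0|\}\ge0.6-\sqrt\epsilon-A\epsilon-\mathbb E|m_1|\ge\tfrac12 .$$
By (6) and Proposition 1, $\sqrt\epsilon\ge c\sqrt{A\epsilon}-A\epsilon/4$, where $c$ does not depend on $A$. This is false for large $A$ and small $\epsilon$. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 1

The function $F_a(y)=\mathbb E_{z\sim\pi_0}e^{-W(ay+bz)}$ is the Ornstein–Uhlenbeck semigroup at time $t=-\log a$ applied to $e^{-W}$. So the normalizing constant is independent of $a$, and $\mu_a$ is the law of $aX+bz$ for independent $X\sim\hat\mu$ and $z\sim\pi_0$.

Differentiation gives
$$\nabla\log F_a=av_a,\qquad-\nabla^2\log F_a=a^2\big(\mathbb E_{\nu_{a,y}}\nabla^2W-\mathrm{Cov}_{\nu_{a,y}}\nabla W\big).$$
The last matrix is at most $a^2(\kappa-1)I$, and it is positive semidefinite by Prékopa's theorem. The Fokker–Planck equation $\partial_t\mu_a=\nabla\cdot(\mu_a\nabla\log F_a)$ becomes $\partial_a\mu_a=-\nabla\cdot(\mu_av_a)$. This proves item 1.

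If $X$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq I$, then $d=\mathbb E\langle X,\nabla U(X)\rangle\ge\|X\|^2-|\nabla U(0)|\,\|X\|$. Hence $\|X\|\le\sqrt d+|\nabla U(0)|$. Applied to $\hat\mu$, this gives $\mathbb E_{\mu_a}|y|^2\le4d$, and (2) completes item 2.

The same moment bound gives $\|z\|\lesssim s$ under $\nu_{a,y}$. So $|v_a|\lesssim s$, and likewise for $\nabla U_a=y-av_a$. By (2),
$$\mathsf W_2(\nu_{a,y},\nu_{a',y})\le\|b\nabla W(ay+bz)-b'\nabla W(a'y+b'z)\|\lesssim(|a-a'|+|b-b'|)s,$$
where $z\sim\nu_{a,y}$. Since $\nabla W$ is $\kappa$-Lipschitz, the same bound holds for $|v_a-v_{a'}|$. This proves item 3. ∎

### B.2 Two Lemmas on the Inner Chain

Fix $a\in(0,1)$, $y$ and a level $l\ge l_0$. Note that $\lambda\le h$ and $\lambda\kappa\le\frac12\le\varrho$. Let $\mathcal F_j$ be generated by the path of $G$ up to time $jh$ and by the $\xi_k$ with $k<j$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$.

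We have $G_{j+1}=\varrho G_j+\varsigma\zeta_j$, where the $\zeta_j$ are independent standard Gaussians and $\varsigma^2=1-\varrho^2\ge h$. Thus (3) becomes
$$X_{j+1}=\Psi_j(X_j),\qquad\Psi_j(x)=\varrho x+\lambda(ay-b^2f_j(x))+b\varsigma\zeta_j.$$
Put $H_j=\nabla f_j$, $H=\nabla^2W$, $J_j=\nabla_yZ_j$ and $P_j=\nabla_yX_j=aI-b^2J_j$. With $M_j=\varrho I-\lambda b^2H_j(X_j)$,
$$P_{j+1}=M_jP_j+\lambda aI,\qquad J_{j+1}=\varrho J_j+\lambda H_j(X_j)P_j.$$
Since $0\preceq M_j\preceq\varrho I$, induction gives
$$\|P_j\|_{op}\le1,\qquad\|J_j\|_{op}\le\kappa.\tag{7}$$
For the same reason, $Z_{j+1}$ is a $\varrho$-Lipschitz function of $Z_j$. So $\|Z_{j+1}\|\le\varrho\|Z_j\|+\lambda\|f_j(ay+bG_j)\|$. As $|f_j(x)|\le\sqrt d+\kappa|x|$, it follows that
$$\|Z_j\|+\|X_j\|\lesssim s,\qquad\|Z_{j+1}-Z_j\|\lesssim hs,\qquad\|X_{j+1}-X_j\|\lesssim b\sqrt h\,s.\tag{8}$$

The first lemma bounds the Frobenius norm of an averaged derivative by the size of the function, with no factor of $d$.

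**Lemma 2.** *Let $1\le n\le1/h$, and let $i=j-n$ be no earlier than the start of the chain. Let $g:\mathbb R^d\to\mathbb R^d$ be a random $C^1$ map with uniformly bounded derivative, determined by $\mathcal F_i$, all the indices $\xi_k$, and $(\zeta_k)_{k\ge j}$. Then*
$$\big\|\mathbb E_i[\nabla g(X_j)P_j]\big\|\le\frac{2\|g(X_j)\|}{b\sqrt{nh}}.$$

*Proof.* Put $\Phi_k=M_{j-1}\cdots M_k$, with $\Phi_j=I$, and $\phi_k=(k-i)/n$. Telescoping $\phi_k\Phi_kP_k$ gives
$$P_j=\sum_{k=i}^{j-1}\Phi_{k+1}R_k,\qquad R_k=\phi_{k+1}P_{k+1}-\phi_kM_kP_k=\frac{P_{k+1}}n+\phi_k\lambda aI.$$
The matrix $R_k$ does not depend on $\zeta_k,\zeta_{k+1},\dots$, and $\|R_k\|_{op}\le2/n$. The derivative of $g(X_j)$ in $\zeta_k$ is $b\varsigma\nabla g(X_j)\Phi_{k+1}$. Gaussian integration by parts therefore yields
$$\mathbb E_i[\nabla g(X_j)P_j]=\frac1{b\varsigma}\mathbb E_i[g(X_j)S^\top],\qquad S=\sum_{k=i}^{j-1}R_k^\top\zeta_k.$$
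The summands of $S$ are martingale differences, so $\mathbb E_i[SS^\top]\preceq\frac4nI$. For each coordinate $g_m$, Cauchy–Schwarz gives $|\mathbb E_i[g_m(X_j)S]|^2\le\frac4n\mathbb E_i[g_m(X_j)^2]$. Summing over $m$ and taking expectations proves the lemma. ∎

The second lemma turns such conditional bounds into cancellation over time.

**Lemma 3.** *For $j\ge j_0$, let random vectors or matrices satisfy*
$$u_{j+1}=(\varrho I-\lambda B_j)u_j+\lambda r_j,\qquad0\preceq B_j\preceq\kappa I.$$
*Suppose that $r_j$ is $\mathcal F_{j+1}$-measurable, $\|r_j\|\le A$, and $\|\mathbb E_{j-n}r_j\|\le A/\sqrt n$ whenever $1\le n\le\min\{j-j_0,1/h\}$. Then*
$$\|u_j\|\le\varrho^{j-j_0}\|u_{j_0}\|+C\kappa\,l\sqrt h\,A.$$

*Proof.* Shift indices so that $j_0=0$, and within this proof set $\mathbb E_k=\mathbb E_0$ for $k<0$. Let $w_j=\sum_{0\le k<j}c_kr_k$ with $c_k=\lambda\varrho^{j-1-k}$. Then
$$u_{j+1}-w_{j+1}=(\varrho I-\lambda B_j)(u_j-w_j)-\lambda B_jw_j.$$
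Hence $\|u_j\|\le\varrho^j\|u_0\|+(1+\kappa)\sup_k\|w_k\|$, and it remains to bound $w_j$.

The weights satisfy $c_k\le h$, $\sum c_k\le1$ and $\sum c_k^2\le h$. Decompose
$$r_k=(r_k-\mathbb E_{k-1}r_k)+\sum_{n=1,2,4,\dots,1/(2h)}(\mathbb E_{k-n}-\mathbb E_{k-2n})r_k+\mathbb E_{k-1/h}r_k.$$
For fixed $n$, the middle term vanishes if $k\le n$, and otherwise has norm at most $A/\sqrt n$. Two such terms are orthogonal when their indices $k$ differ by at least $n$. So their weighted sum has squared norm at most $2n\cdot h\cdot A^2/n=2hA^2$. There are $l$ values of $n$.

The first terms are orthogonal at distance at least two, and contribute at most $2A\sqrt h$. The last term has norm at most $A\sqrt h$ if $k\ge1/h$, and at most $A/\sqrt{\max\{k,1\}}$ otherwise. Its weighted sum is thus at most $CA\sqrt h$. Altogether, $\|w_j\|\le Cl\sqrt hA$. ∎

### B.3 Proof of Proposition 2

We mark the coarse chain by bars, and write $j^*$ for the largest even integer not exceeding $j$. The coarse chain starts at $j_0=-2(l-1)/h$. Extend it to odd times by
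$$\bar Z_{j+1}=\varrho\bar Z_j+\lambda f_{j^*}(\bar X_{j^*}),\qquad\bar X_j=ay+bG_j-b^2\bar Z_j.$$
Two such steps make exactly one step of level $l-1$. The coarse chain satisfies (8) and $\|\bar J_j\|_{op}\le\kappa$ at all times, and $\|\bar P_j\|_{op}\le1$ at even times. Put $j_1=j_0/2$, so that $\varrho^{j_1-j_0}=\varrho^{-j_1}=e^{1-l}\le C\sqrt h$.

**Step 1: the positions.** Let $\delta_j=Z_j-\bar Z_j$, so that $\bar X_j=X_j+b^2\delta_j$. Then
$$\delta_{j+1}=(\varrho I-\lambda B_j)\delta_j+\lambda r_j,\qquad r_j=f_j(\bar X_j)-f_{j^*}(\bar X_{j^*}),$$
where $B_j$ is $b^2$ times the average of $H_j$ on the segment from $X_j$ to $\bar X_j$. For even $j$, $r_j=0$. For odd $j$,
$$r_j=\big[f_j(\bar X_j)-f_j(\bar X_{j-1})\big]+\big[f_j(\bar X_{j-1})-f_{j-1}(\bar X_{j-1})\big].$$
The first bracket has norm $\lesssim\sqrt h\,s$. The second has norm $\lesssim s$ and is centered given $\mathcal F_{j-1}$. So Lemma 3 applies with $A\lesssim s$, and
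$$\|\delta_j\|\lesssim l\sqrt h\,s\qquad(j\ge j_1).\tag{9}$$

Next, $\delta_j-\delta_{j-m}=\lambda\sum_{k=j-m}^{j-1}(r_k-(I+B_k)\delta_k)$. The second brackets are orthogonal for distinct odd times. Thus, for $m\le1/h$ and $j-m\ge j_1$,
$$\|\delta_j-\delta_{j-m}\|\lesssim h(\sqrt m+ml\sqrt h)s\lesssim lh\sqrt m\,s.\tag{10}$$

**Step 2: the recursion for the Jacobians.** Let $\Delta_j=J_j-\bar J_j$. Since $P_j-\bar P_j=-b^2\Delta_j$,
$$\Delta_{j+1}=\big(\varrho I-\lambda b^2H_{j^*}(\bar X_{j^*})\big)\Delta_j+\lambda(r^1_j+r^2_j+r^3_j),$$
where
$$\begin{aligned}
r^1_j&=b^2H_{j^*}(\bar X_{j^*})(\Delta_j-\Delta_{j^*}),\\
r^2_j&=H_j(X_j)P_j-H_{j^*}(X_{j^*})P_{j^*},\\
r^3_j&=\big(H_{j^*}(X_{j^*})-H_{j^*}(\bar X_{j^*})\big)P_{j^*}.
\end{aligned}$$
All three terms are $\mathcal F_{j+1}$-measurable, with Frobenius norm $\lesssim\sqrt d\le s$. We claim that
$$\|\mathbb E_{j-n}(r^1_j+r^2_j+r^3_j)\|\lesssim l^2s/\sqrt n\qquad(1\le n\le\min\{j-j_1,1/h\}).\tag{11}$$
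The case $n=1$ is immediate, so let $n\ge2$. The first term satisfies $|r^1_j|\lesssim h\sqrt d$, which suffices. In the other two, we may replace $H_j$ and $H_{j^*}$ by $H$ under the conditional expectation, because $\xi_k$ is independent of $\mathcal F_k$.

**Step 3: the term $r^2_j$.** It vanishes for even $j$. For odd $j$, take $g=\nabla W\circ\Psi_{j-1}-\nabla W$. Then
$$H(X_j)P_j-H(X_{j-1})P_{j-1}=\nabla g(X_{j-1})P_{j-1}+\lambda aH(X_j).$$
By (8), $\|g(X_{j-1})\|\lesssim b\sqrt h\,s$. Lemma 2, at time $j-1$ with lag $n-1$, gives $\|\mathbb E_{j-n}r^2_j\|\lesssim s/\sqrt n+h\sqrt d\lesssim s/\sqrt n$.

**Step 4: the term $r^3_j$.** Write $k=j^*$. The shift $\delta_k$ depends on recent noise, so we freeze it at dyadic lags. Let $n'$ be the largest power of two not exceeding $n-1$, and note that $k-n'\ge j-n\ge j_1$. For $m=1,2,4,\dots,n'$, put $\delta^{(m)}=\delta_{k+1-m}$. This vector is determined by $\mathcal F_{k-m}$ and $\xi_{k-m}$. Define
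$$\begin{aligned}
g_m(x)&=\nabla W(x+b^2\delta^{(m)})-\nabla W(x+b^2\delta^{(2m)})\qquad(m<n'),\\
g_{n'}(x)&=\nabla W(x+b^2\delta^{(n')})-\nabla W(x).
\end{aligned}$$
Since $\delta^{(1)}=\delta_k$, we have $H(\bar X_k)-H(X_k)=\sum_m\nabla g_m(X_k)$. Each $g_m$ satisfies the hypothesis of Lemma 2 at time $k$ with lag $m$. By (10) and (9),
$$\|g_m(X_k)\|\lesssim b^2lh\sqrt m\,s\quad(m<n'),\qquad\|g_{n'}(X_k)\|\lesssim b^2l\sqrt h\,s.$$
There are at most $l$ values $m<n'$, and $\mathcal F_{j-n}\subset\mathcal F_{k-m}$ for all $m\le n'$. Lemma 2 therefore gives
$$\|\mathbb E_{j-n}r^3_j\|\lesssim l\cdot l\sqrt h\,s+\frac{ls}{\sqrt{n'}}\lesssim\frac{l^2s}{\sqrt n}.$$

This proves (11). Apply Lemma 3 from time $j_1$, using $|\Delta_{j_1}|\le2\kappa\sqrt d$. We obtain $\|\Delta_0\|\lesssim l^3\sqrt h\,s$, which together with (9) proves the proposition. ∎

### B.4 Proof of Proposition 3

The operator norm bound follows from (7). Level $l$ costs $O(l2^l)$ queries and is used with probability $2^{-l}$, so the mean cost is $\lesssim L^2$. By (7), (8) and Proposition 2,
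$$\|\hat v_a\|^2+\|\nabla\hat v_a\|^2\lesssim s^2+\sum_{l\le L}2^l\cdot l^62^{-l}s^2\lesssim L^7s^2.$$

For the bias, let $m_l=\mathbb EZ^l$, so that $\mathbb E\hat v_a=-m_L$. By (7) and dominated convergence, $m_l$ is $C^1$ and $\nabla m_l=\mathbb E\nabla Z^l$. We first check that $m_l\to-v_a$ pointwise. Consider the random ODE
$$\dot Z=-Z+\nabla W(X),\qquad X=ay+bG-b^2Z.$$
It contracts at rate one. Solutions started from $0$ at time $-t$ thus converge in $L^2$, as $t\to\infty$, to a stationary adapted solution $Z^\circ$ with $\|Z^\circ\|\lesssim s$. The process $G-bZ^\circ$ is a stationary Langevin diffusion for $\nu_{a,y}$. Hence $\mathbb EZ^\circ=\mathbb E\nabla W(X^\circ)=-v_a(y)$.

On the grid of level $l$,
$$Z^\circ_{j+1}=\varrho Z^\circ_j+\lambda\nabla W(X^\circ_j)+\lambda\varepsilon_j,\qquad\|\varepsilon_j\|\lesssim\sqrt h\,s.$$
So $Z_j-Z^\circ_j$ satisfies Lemma 3 with $r_j=f_j(X_j^\circ)-\nabla W(X^\circ_j)-\varepsilon_j$ and $A\lesssim s$. It follows that $|m_l+v_a|\lesssim l2^{-l/2}s\to0$.

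By Proposition 2, the series $\sum_{l>L}(m_l-m_{l-1})$ converges locally uniformly together with its derivative. Its sum is $-v_a-m_L=e_a$. Therefore
$$|e_a|+|\nabla e_a|\lesssim\sum_{l>L}l^32^{-l/2}s\lesssim L^32^{-L/2}s.\qquad∎$$

### B.5 Proof of Theorem 2

We begin with a descent inequality for the exponential map, and its consequence for biased steps.

**Lemma 4.** *Let $D=D_{KL}(\pi\|\mu_a)<\infty$.*

1. *If $u$ is $C^1$ with $\|\nabla u\|_{op}\le\frac12$ everywhere, then*
$$D_{KL}(\mathrm{Exp}_\pi[u]\,\|\,\mu_a)\le D+\mathbb E_\pi\big[\mathcal S_au+\tfrac\kappa2|u|^2+|\nabla u|^2\big].$$
2. *If $e$ is $C^1$ with $|e|+|\nabla e|\le\beta s$ and $0<\beta\sqrt d\le1/48$, then*
$$\mathbb E_\pi\mathcal S_ae\le D+C\kappa^C(\beta D+\beta^2d).$$

*Proof.* By the change of variables formula, the increase of the divergence in item 1 equals
$$\mathbb E_\pi\big[U_a(y+u)-U_a(y)-\log\det(I+\nabla u)\big].$$
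Now use $\nabla^2U_a\preceq\kappa I$, and $\log\det(I+M)\ge\mathrm{tr}M-|M|^2$ for $\|M\|_{op}\le\frac12$. The latter follows from the power series of the logarithm, since $|\mathrm{tr}M^n|\le2^{2-n}|M|^2$ for $n\ge2$.

For item 2, let $R=1/(6\beta)\ge8\sqrt d$. Take a $C^1$ cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le1$, equal to $1$ for $|y|\le R$ and to $0$ for $|y|\ge2R$. On its support, $|\nabla(\chi e)|\le\beta s\le\frac12$. Apply item 1 to $u=-\chi e$. Since divergences are nonnegative,
$$\mathbb E_\pi\mathcal S_a(\chi e)\le D+\kappa\beta^2\mathbb E_\pi s^2\le D+C\kappa\beta^2(d+D).$$

For the remaining part, let $\psi(y)=(|y|-R/2)_+$. By Lemma 1,
$$|\mathcal S_a((1-\chi)e)|\lesssim\beta s^2\mathbf 1_{\{|y|\ge R\}}\lesssim\beta\psi^2.$$
As $\psi$ is $1$-Lipschitz, (2) gives $\mathbb E_\pi\psi^2\le2\mathbb E_{\mu_a}\psi^2+4D$. Since $\mathbb E_{\mu_a}|y|\le R/4$, the concentration bound in (2) gives $\mathbb E_{\mu_a}\psi^2\le2e^{-R^2/32}\le C\beta$. Adding the two parts proves item 2. ∎

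**One step.** Let $L$ be the least integer above $l_0$ with $C_1dL^72^{-L}\le\epsilon$, where $C_1=C\kappa^C$ is sufficiently large. Then $L\lesssim\log(2d/\epsilon)$ and $2^L\lesssim dL^7/\epsilon$. By Proposition 3, each $e_a$ satisfies item 2 of Lemma 4 with $\beta\lesssim L^32^{-L/2}$. For large $C_1$, the total coefficient of $D$ there is at most $2$.

First consider the seed without redrawing. Put $a_k=k\eta$, $b_k=\sqrt{1-a_k^2}$ and $D_k=\mathbb ED_{KL}(\pi_k\|\mu_{a_k})$, so that $D_0=0$. By Lemma 1,
$$D_{KL}(\pi_k\|\mu_{a_{k+1}})-D_{KL}(\pi_k\|\mu_{a_k})=-\int_{a_k}^{a_{k+1}}\mathbb E_{\pi_k}\mathcal S_av_a\,da.$$
The field $\hat v^k$ is independent of $\pi_k$, and $\mathbb E[\eta\hat v^k]=\int_{a_k}^{a_{k+1}}(v_a+e_a)\,da$. So item 1 of Lemma 4 and Proposition 3 give
$$D_{k+1}-D_k\le\int_{a_k}^{a_{k+1}}\mathbb E\,\mathbb E_{\pi_k}\big[\mathcal S_{a_{k+1}}(v_a+e_a)-\mathcal S_av_a\big]da+C\kappa^C\eta^2L^7\,\mathbb E\,\mathbb E_{\pi_k}s^2.$$
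The bracket equals
$$\mathcal S_{a_k}e_a+\langle\nabla U_{a_{k+1}}-\nabla U_a,v_a\rangle+\langle\nabla U_{a_{k+1}}-\nabla U_{a_k},e_a\rangle.$$
We bound its first term by item 2 of Lemma 4. By Lemma 1, the other two are $\lesssim(\eta+b_k-b_{k+1})s^2$, and $\mathbb E\,\mathbb E_{\pi_k}s^2\le C(d+D_k)$. As $\eta\le2^{-L}$, we arrive at
$$D_{k+1}\le(1+2\eta)D_k+\gamma_k(d+D_k),\qquad\gamma_k=C\kappa^C\eta\big(L^72^{-L}+b_k-b_{k+1}\big).$$
In particular, all $D_k$ are finite by induction.

**Summing the steps.** We have $\Gamma:=\sum_k\gamma_k\lesssim L^72^{-L}$. For large $C_1$,
$$\mathbb ED_{KL}(\pi_K\|\hat\mu)=D_K\le e^{2+\Gamma}\,\Gamma d\le\epsilon/8.$$

**Removing the snapshot error.** Let $w=\hat g-\nabla V(0)$, so that $\mu\propto e^{\langle w,x\rangle}\hat\mu$. By (2), for every $\pi$ with finite divergence,
$$\begin{aligned}
D_{KL}(\pi\|\mu)&=D_{KL}(\pi\|\hat\mu)-\mathbb E_\pi\langle w,x\rangle+\log\mathbb E_{\hat\mu}e^{\langle w,x\rangle}\\
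&\le D_{KL}(\pi\|\hat\mu)+|w|\,\mathsf W_2(\pi,\hat\mu)+\tfrac12|w|^2\\
&\le2D_{KL}(\pi\|\hat\mu)+|w|^2.
\end{aligned}$$
Averaging over $\hat g$ as well, we get $\mathbb ED_{KL}(\pi_K\|\mu)\le\epsilon/2$.

**The query count.** The snapshot costs at most $\min\{N,4\sigma^2/\epsilon\}+1$ queries. Step 2 of the algorithm has mean cost $\lesssim KL^2\lesssim(d/\epsilon)\log^9(2d/\epsilon)$. By Markov's inequality, its cost is at most twice this mean with probability at least $1/2$. Conditioning the seed on that event at most doubles the expected divergence, because the divergence is nonnegative. This gives the stated budget and error at most $\epsilon$. ∎
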